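\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[cm]{fullpage}

\newcommand{\Rd}{\mathbb{R}}
\newcommand{\Zd}{\mathbb{Z}}
\newcommand{\Sd}{\mathbb{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Mean}{E}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{proposition}[theorem]{\sc Proposition}
\newtheorem{lemma}[theorem]{\sc Lemma}
\numberwithin{equation}{section}

\begin{document}
\title{On the class of ratio statistics which estimate the Hurst index\\ of every self-similar process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
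We find all functions of increment ratios whose mean, over the regular self-similar processes with stationary increments, depends only on the index $H$. They are the superpositions of logarithmic ratios of one filter applied at two scales. It follows that no finite family of bounded ratio statistics, and no finite family of statistics based on a single ratio of second order increments, identifies $H$. We also construct an estimator which is exactly unbiased for every self-similar process with stationary increments and a logarithmic moment, and which asymptotically attains the Cram\'er--Rao bound for fractional Brownian motion at every $H\in(0,1)$.

\smallskip\noindent{\small\emph{Keywords}: self-similar process, fractional Brownian motion, Hurst index, increment ratio, unbiased estimator, efficiency}
\end{abstract}

\section{Introduction}

The purpose of this paper is to determine which statistics based on ratios of increments measure the Hurst index of a self-similar process that is not known to be Gaussian, and how accurate they can be.

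Kubilius and Skorniakov \cite{KS} estimate the index of fractional Brownian motion (fBm) by averaging a function $h$ of the ratio of two consecutive second order increments and inverting the Gaussian mean. One choice of $h$ gives the increment ratio (IR) statistic of Bardet and Surgailis \cite{BS}, and it is proposed in \cite{KS} to carry the whole class over to the general random paths of \cite{BS}. Ratios are attractive there because they cancel a slowly varying volatility and need no moments. For such paths the IR statistic converges to an average of expectations under the tangent processes \cite[Proposition 2.2]{BS}. A tangent process is as a rule self-similar with stationary increments, and its index is what one wishes to measure. Its law is unknown, however, and in \cite{BS} the statistic is calibrated separately for fBm and for stable L\'evy motions.

We describe all statistics that need no calibration, for windows of any length. None of the estimators of \cite{KS} is among them. More strongly, any finite collection of these estimators has exactly the same limits for an fBm as for a suitable mixing process with a different index. The same is true of all bounded ratio statistics. On the other hand, the statistics that do work are numerous enough to reach the parametric efficiency bound for fBm, simultaneously in $H$, while remaining exactly unbiased for Gaussian and non-Gaussian processes alike.

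It is well known that logarithmic ratios are unbiased; this underlies the log-moment estimator of Stoev, Pipiras and Taqqu \cite{SPT}. What we add is the converse. For independent observations under moment constraints, descriptions of the unbiased estimators of zero go back to Hoeffding \cite{Hoe}. Estimators that compare sums over the whole sample at several scales, such as those of \cite{IL,KW,Coe,DI} and the pathwise estimators of \cite{HS,CD}, are not averages of locally scale-free terms, and our negative results do not concern them. The efficiency bound for fBm is attained by likelihood and Whittle estimators \cite{Dah,FT} and is a local minimax bound \cite{BF}. We know of no earlier estimator that attains it and is exactly unbiased, even for fBm alone.

Section \ref{s:results} contains the statements, and section \ref{s:examples} applies them to concrete classes of statistics. The proofs are in section \ref{s:proofs}, which opens with the facts they use.

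\section{Main results}\label{s:results}

\subsection{Setting}

A process $X=(X_t)_{t\in\Rd}$ with $X_0=0$ is called \emph{$H$-sssi} if $(X_{at+b}-X_b)_t\stackrel{d}{=}(a^HX_t)_t$ for all $a>0$ and $b\in\Rd$. For $H\in(0,1)$ let $\calX_H$ be the class of $H$-sssi processes such that the sequence $(X_{i+1}-X_i)$ is mixing and each vector $(X_1,\dots,X_m)$ has a density in the Schwartz space. It contains the fBm $B^H$. By Kolmogorov's criterion its members have versions that are locally H\"older continuous of every order below $H$, and self-similarity excludes every order above $H$.

A \emph{ratio function} of width $m\ge2$ is a measurable function $\phi$ of $x=(x_0,\dots,x_m)$ which is integrable under the standard Gaussian law and satisfies
\[
\phi(\lambda x_0+\mu,\dots,\lambda x_m+\mu)=\phi(x),\qquad \lambda\ne0,\ \mu\in\Rd .
\]
We write $\phi(X)=\phi(X_0,\dots,X_m)$. The corresponding \emph{ratio statistic} is
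\[
\bar\phi_n=\frac1{n-m+1}\sum_{i=0}^{n-m}\phi\big(X_{i/n},\dots,X_{(i+m)/n}\big).
\]
By self-similarity its law does not change if the times $i/n$ are replaced by $i$. Hence for $X\in\calX_H$ it has mean $\Mean\phi(X)$ and converges to this mean in probability. Taking $m=n$ covers every integrable estimator that is invariant under changes of location and scale.

With $d_i=x_{i+1}-2x_i+x_{i-1}$ and $r_i=d_{i+1}/d_i$, the class of \cite{KS} consists of ratio functions $h(r_1)$ of width 3.\footnote{For fBm the law of $r_1$ is that of $\rho+\sqrt{1-\rho^2}\,K$, where $K$ is standard Cauchy and $\rho=\mathrm{Corr}(d_1,d_2)$. The scale factor is omitted in \cite{KS}. This does not affect the integrability condition on $h$.}

Let $\Theta_s=\{\theta\in\Rd^s:\sum\theta_i=0\}$ be the space of filters of length $s$, and let $\Sd_s$ be its unit sphere. A set $S\subset\{0,\dots,m\}$ with at least two elements can be written uniquely as
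\[
S=\min S+k_SS^*,\qquad k_S\in\{1,2,\dots\},\quad \min S^*=0,\quad \gcd S^*=1 .
\]
We call $S$ \emph{primitive} if $S=S^*$. Let $x_S$ be the vector of the $x_i$, $i\in S$, in the order of the indices. For a real distribution $\mu$ on $\Sd_{|S|}$ put
\[
L_S\mu(x)=\big\langle\mu,\ \theta\mapsto\log|\theta\cdot x_S|\big\rangle .
\]
If $\mu$ is a measure, this is an ordinary integral. In general it is a tempered distribution in the increments of $x$, defined by integrating against the test function first (see subsection \ref{sss:log}). For such a distribution $T$ and a vector $Y$ whose increments have a Schwartz density $p$, the symbol $\Mean T(Y)$ means $\langle T,p\rangle$. Thus $\Mean L_S\mu(Y)=\langle\mu,\Mean\log|\theta\cdot Y_S|\rangle$.

\subsection{Statements}

\begin{theorem}\label{t:class}
For a ratio function $\phi$ of width $m$ the following are equivalent.
\begin{itemize}
\item[(i)] For some $H\in(0,1)$, the mean $\Mean\phi(X)$ is the same for all $X\in\calX_H$.
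\item[(ii)] There are constants $c,\kappa$ such that $\Mean\phi(X)=c+\kappa H$ for all $H\in(0,1)$ and all $X\in\calX_H$.
\item[(iii)] There are a constant $c$ and distributions $\mu_S$ on $\Sd_{|S|}$ such that
\begin{equation}\label{e:form}
\phi(x)=c+\sum_{S\subset\{0,\dots,m\},\,|S|\ge2}\big(L_S\mu_S-L_{S^*}\mu_S\big)(x)
=c+\sum_S\Big\langle\mu_S,\ \log\frac{|\theta\cdot x_S|}{|\theta\cdot x_{S^*}|}\Big\rangle .
\end{equation}
\end{itemize}
In this case $\kappa=\sum_kw_k\log k$, where $w_k=\sum_{S:\,k_S=k}\langle\mu_S,1\rangle$.
\end{theorem}

We call such a $\phi$ \emph{universal}, and $\kappa$ its \emph{slope}. The next theorem shows that combining several statistics nonlinearly gives nothing more.

\begin{theorem}\label{t:dich}
Let $\Phi=(\phi_1,\dots,\phi_d)$ be a vector of ratio functions. Exactly one of the following holds.
\begin{itemize}
\item[(A)] Some linear combination of $\phi_1,\dots,\phi_d$ is universal with non-zero slope.
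\item[(B)] For every $H\in(0,1)$ there is $\delta>0$ such that, whenever $|H'-H|<\delta$, some $X\in\calX_{H'}$ satisfies $\Mean\Phi(X)=\Mean\Phi(B^H)$.
\end{itemize}
\end{theorem}

In case (B), a continuous function of $\bar\Phi_n$ that is consistent for fBm converges to $H$ when applied to this $X$, whose index is $H'$. The equality in (B) is exact, but $H'$ must be close to $H$. If we allow jumps and settle for approximate equality, the error can be large.

\begin{proposition}\label{p:far}
Let $0<H<H'<1$, $m\ge2$ and $\eps>0$. There is an $H'$-sssi process $X$ with mixing increments such that $|\Mean\phi(X)-\Mean\phi(B^H)|\le\eps\sup|\phi|$ for every bounded ratio function $\phi$ of width $m$.
\end{proposition}

We turn to accuracy. Put
\[
f_H(\lambda)=c_H^2\sum_{j\in\Zd}|\lambda+2\pi j|^{-1-2H},\qquad a_H=\partial_H\log f_H,\qquad
I(H)=\frac1{4\pi}\int_{-\pi}^{\pi}(a_H-\bar a_H)^2\,\d\lambda ,
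\]
where $\bar a_H$ is the average of $a_H$ over $[-\pi,\pi]$ and $c_H$ is the normalizing constant in \eqref{e:K}. Then $I(H)$ is the Fisher information per observation about the index of an fBm of unknown scale \cite{Dah,BF}.

\begin{theorem}\label{t:eff}
For every compact set $\calH\subset(0,1)$ and every $\eps>0$ there is a ratio function $\phi$ with the following properties.
\begin{itemize}
\item[(i)] For every $H>0$ and every $H$-sssi process $X$ with $\Mean\big|\log|X_2-2X_1|\big|<\infty$ we have $\Mean\bar\phi_n=H$. If the increments of $X$ are ergodic, then $\bar\phi_n\to H$ in probability.
\item[(ii)] For $X=B^H$ the variable $\sqrt n(\bar\phi_n-H)$ is asymptotically normal, and
\[
\limsup_{n\to\infty}\ \sup_{H\in\calH}\big|n\Var\bar\phi_n-I(H)^{-1}\big|\le\eps .
\]
\end{itemize}
Consequently there are estimators $\widehat H_n$, $n\ge4$, which are exactly unbiased for all the processes in (i) and satisfy $n\Var\widehat H_n\to I(H)^{-1}$ for $X=B^H$, locally uniformly in $H\in(0,1)$.
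\end{theorem}

The width of $\widehat H_n$ grows with $n$, and for non-Gaussian processes we claim consistency only for the statistics of fixed width.

\section{Concrete examples}\label{s:examples}

The first two examples rest on one consequence of \eqref{e:form}. Let $(Y_0,\dots,Y_m)$ be a centered Gaussian vector with non-degenerate increments and $\Var(Y_i-Y_j)=v(|i-j|)$, where $v(kl)=v(k)v(l)$ whenever $kl\le m$. Then $\Var(\theta\cdot Y_S)=v(k_S)\Var(\theta\cdot Y_{S^*})$ for every filter $\theta$. So for universal $\phi$
\begin{equation}\label{e:gauss}
\Mean\phi(Y)=c+\tfrac12\sum_kw_k\log v(k).
\end{equation}

\medskip\emph{Example 1: the class of \cite{KS}.} Suppose that $\phi=h(r_1)$ is universal. Here $m=3$, so $v(1)=1$ and the condition on $v$ does not restrict $v(2)$ or $v(3)$. The law of $r_1$ depends only on
\[
\mathrm{Corr}(d_1,d_2)=\frac{-7+4v(2)-v(3)}{2(4-v(2))}.
\]
Take $v(2)=t$ and $v(3)=3t-3$, with $t$ close to the Brownian value $2$. The correlation is then $-1/2$ for all $t$. By \eqref{e:gauss} the function $w_2\log t+w_3\log(3t-3)$ is constant, so $w_2=w_3=0$ and $\kappa=0$.

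The class is a linear space. Hence \emph{alternative (B) holds for every finite family $h_1(r_1),\dots,h_d(r_1)$}, bounded or not.

\medskip\emph{Example 2: bounded functions.} Suppose that $\phi$ is bounded and universal, of any width. Fix a prime $p$ and $t>0$, and let $\nu_p(k)$ be the exponent of $p$ in $k$. With independent standard normal variables $\xi_{j,l}$, put
\[
Y_i=C\sum_{j\ge0}p^{-jt}\,\xi_{j,\ i\bmod p^{j+1}} .
\]
This is a $p$-adic self-similar sequence of the kind studied by Shen and Zhang \cite{SZ}. It is non-degenerate, and for a suitable $C$ it has $v(k)=p^{-2t\nu_p(k)}$. By \eqref{e:gauss},
\[
\Mean\phi(Y)=c-t\log p\sum_kw_k\nu_p(k).
\]
The left side is bounded as $t\to\infty$, so $\sum_kw_k\nu_p(k)=0$ for every prime $p$. Therefore $\kappa=0$.

Hence \emph{alternative (B) holds for every finite family of bounded ratio functions}. This covers the IR statistics of \cite{BS} for all filters, and their zero crossing versions. It also shows that a test which is invariant under location and scale, and has the same rejection probability throughout one class $\calX_H$, has that rejection probability throughout every $\calX_{H'}$.

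\medskip\emph{Example 3: two ratios suffice.} Since $x_4-2x_2+x_0=d_1+2d_2+d_3$, the function
\begin{equation}\label{e:two}
\phi=\log_2\big|r_1^{-1}+2+r_2\big|=\log_2\frac{|x_4-2x_2+x_0|}{|x_3-2x_2+x_1|}
\end{equation}
has mean $H$ for all the processes in Theorem \ref{t:eff}(i). It is a log-moment statistic in the sense of \cite{SPT}. So the smallest enlargement of the class of \cite{KS}, from one ratio to two consecutive ratios, already contains a universal estimator.

\section{Auxiliary facts and the proofs}\label{s:proofs}

\subsection{Auxiliary facts}

\subsubsection{Properties of the fBm}\label{sss:fbm}

\begin{itemize}
\item Let $\mathfrak H$ be the real Hilbert space of $\xi\in L^2(\Rd;\mathbb C)$ with $\xi(-\lambda)=\overline{\xi(\lambda)}$, and let $W$ be an isonormal process on it. Then $B^H_t=W(K^H_t)$ is an fBm, where
\begin{equation}\label{e:K}
K_t^H(\lambda)=c_H(\e^{\ii t\lambda}-1)|\lambda|^{-H-1/2}.
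\end{equation}
The map $H\mapsto K^H_t$ is continuous. The unitary operators $U_{u,\ell}\xi(\lambda)=\ell^{1/2}\e^{\ii u\lambda}\xi(\ell\lambda)$, $u\in\Rd$, $\ell>0$, satisfy
\begin{equation}\label{e:U}
U_{b,a}U_{u,\ell}=U_{b+au,a\ell},\qquad K^H_{u+\ell t}-K^H_u=\ell^HU_{u,\ell}K_t^H .
\end{equation}
Since $\langle U_{u,1}\xi,\xi'\rangle\to0$ as $u\to\infty$, the shift $W\mapsto W\circ U_{1,1}$ is mixing.

\item For $g\in C_c^\infty(\Rd)$ there is $\xi_g\in\mathfrak H$ with $\langle K^H_t,\xi_g\rangle=g(t)-g(0)$ for all $t$. Indeed, if $g(t)=\int\e^{\ii t\lambda}\tilde g(\lambda)\d\lambda$, take $\overline{\xi_g}=c_H^{-1}|\lambda|^{H+1/2}\tilde g$.

\item Put $P_0(\lambda)=|1-\e^{\ii\lambda}|^4$. The second order increments $(d_i)$ of $B^H$ have the bounded spectral density $P_0f_H$ and covariances $R_j=O(j^{2H-4})$, both locally uniformly in $H$ (see \cite{Coe}). We write $\rho_j=R_j/R_0$. The derivative of
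\[
\rho_1(H)=-2+\frac{9-9^H}{2(4-4^H)}
\]
has the sign of $\log(9/4)-4^{1-H}\log9+9^{1-H}\log4$. This expression is strictly decreasing on $(0,1]$ and vanishes at $H=1$. Hence $\rho_1'>0$ on $(0,1)$.
\end{itemize}

\subsubsection{Functionals of a stationary Gaussian sequence}\label{sss:gauss}

Let $Z$ be a square integrable function of finitely many second order increments $d_j$ of $B^H$, and let $Z_i$ be its shift by $i$.
\begin{itemize}
\item The covariances $R_j$ are summable, so $N^{-1/2}\sum_{i<N}(Z_i-\Mean Z)$ is asymptotically normal \cite[Theorem 4]{Arc}.
\item If $Z=\sum\alpha_{jl}d_jd_l$, we call $P(\lambda)=P_0(\lambda)\sum\alpha_{jl}\cos((j-l)\lambda)$ its \emph{symbol}. By Wick's formula and Parseval's identity,
\begin{equation}\label{e:quad}
N^{-1}\Var\sum_{i<N}Z_i\to4\pi\int_{-\pi}^\pi(Pf_H)^2\d\lambda .
\end{equation}
For a fixed number of variables, the convergence is uniform over bounded coefficients and over $H$ in compact sets.
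\item Suppose that $Z$ depends on at most $m$ consecutive $d_j$ and has a square integrable weak gradient. The Gaussian Poincar\'e inequality and the Cauchy--Schwarz inequality give
\begin{equation}\label{e:poin}
N^{-1}\Var\sum_{i<N}Z_i\le2\pi\|P_0f_H\|_\infty\, m\Mean|\nabla Z|^2 .
\end{equation}
\end{itemize}

\subsubsection{The logarithmic transform}\label{sss:log}

We regard a function of $x\in\Rd^s$ which is unchanged by adding a constant to all coordinates as a function on $\Theta_s$. Let $p$ be a Schwartz function on $\Theta_s$, with Fourier transform $\hat p$. The identity $\log|y|=\int_0^\infty(\e^{-t}-\cos ty)\,\d t/t$ gives
\begin{equation}\label{e:frul}
\int\log|\theta\cdot x|\,p(x)\,\d x=\int_0^\infty\Big(\e^{-t}\hat p(0)-\frac{\hat p(t\theta)+\hat p(-t\theta)}2\Big)\frac{\d t}t .
\end{equation}
The right side is a smooth function of $\theta\in\Sd_s$ and depends continuously on $p$. So $L_S\mu$ is a well defined tempered distribution. It depends only on the even part of $\mu$, and we always take $\mu$ even. Representations like that in part (a) below are familiar in convex geometry \cite{KKYY}.

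\begin{lemma}\label{l:log}
(a) Every ratio function of width $m$ has the form $c+L_{\{0,\dots,m\}}\mu$.

(b) If $|S|\ge3$ and $\big(\prod_{i\in S}\partial_i\big)L_S\mu=0$, then $L_S\mu=\sum_{i\in S}L_{S\setminus\{i\}}\mu_i$ for some distributions $\mu_i$.
\end{lemma}

\begin{proof}
By \eqref{e:frul}, the Fourier transform of $L_S\mu$ away from the origin is a non-zero constant multiple of
\begin{equation}\label{e:polar}
q\mapsto\Big\langle\mu,\int_0^\infty q(t\theta)\,\frac{\d t}t\Big\rangle .
\end{equation}

(a) A ratio function $\phi$ is an even tempered distribution on the $m$-dimensional space $\Theta_{m+1}$, homogeneous of degree $0$. So $\hat\phi$ is even and homogeneous of degree $-m$. Away from the origin, every such distribution has the form \eqref{e:polar} (see \cite[Section 3.2]{Hor}). Hence for a suitable $\mu$ the Fourier transform of $P=\phi-L_{\{0,\dots,m\}}\mu$ is supported at the origin, and $P$ is a polynomial. Since $P(\lambda x)-P(x)=-\langle\mu,1\rangle\log\lambda$ for all $\lambda>0$, it is constant.

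(b) Let $s=|S|$ and number the coordinates $1,\dots,s$. By \eqref{e:polar} the hypothesis gives $\theta_1\cdots\theta_s\,\mu=0$. At a point of $\Sd_s$ at most $s-2$ of the $\theta_i$ vanish, and those that vanish form part of a system of local coordinates.

By a partition of unity we may therefore assume that $\mu$ is supported in a small coordinate cube and that $t_1\cdots t_z\,\mu=0$, where $t_1,\dots,t_z$ are some of the $\theta_i$. (If $z=0$, then $\mu=0$.) For a test function $q$ put $\Pi_iq=\chi(t_i)\,q|_{t_i=0}$, where $\chi$ is a cutoff equal to $1$ near $0$. The operators $\Pi_i$ commute. The function $\prod_i(1-\Pi_i)q$ vanishes on all the hyperplanes $t_i=0$, so it is $t_1\cdots t_z$ times a smooth function, and $\mu$ annihilates it. Thus
\[
\langle\mu,q\rangle=\sum_{i=1}^z\Big\langle\mu,\prod_{j<i}(1-\Pi_j)\,\Pi_iq\Big\rangle .
\]
The $i$th term depends only on the restriction of $q$ to $\{t_i=0\}$. It is therefore a distribution on that subsphere, which is a copy of $\Sd_{s-1}$. Taking even parts finishes the proof.
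\end{proof}

\subsection{Self-similar perturbations of the fBm}

We superpose pulses over all positions and scales, as in \cite{Ver,CM}. The amplitudes of the pulses will depend on the fBm itself. This lets us perturb its law in both directions.

Fix $H\in(0,1)$ and let $\nu(\d u,\d\ell)=\ell^{-2}\d u\,\d\ell$ on $\Rd\times(0,\infty)$. For $g\in C_c^\infty(\Rd)$ take $\xi_g$ from subsection \ref{sss:fbm}, for this fixed $H$. For $H'\in(0,1)$ put
\begin{gather*}
g^{H'}_{u,\ell}(t)=\ell^{H'}\Big[g\Big(\frac{t-u}\ell\Big)-g\Big(\frac{-u}\ell\Big)\Big],\qquad
\Psi^g_{u,\ell}=\exp\big(W(U_{u,\ell}\xi_g)-\tfrac12\|\xi_g\|^2\big),\\
V_t^{g,H'}=\int g^{H'}_{u,\ell}(t)\,\Psi^g_{u,\ell}\,\d\nu .
\end{gather*}
For $t$ in a bounded set,
\begin{equation}\label{e:dom}
\sup_{u,\ell}|g^{H'}_{u,\ell}(t)|<\infty,\qquad
\int|g^{H'}_{u,\ell}(t)|\,\d\nu\le C\int_0^\infty\ell^{H'-1}\min(1,|t|/\ell)\,\d\ell<\infty .
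\end{equation}
All the $\Psi^g_{u,\ell}$ have the same lognormal law. So the integral defining $V^{g,H'}_t$ converges absolutely in every $L^q$, $q<\infty$, and is continuous in $H'$ in these spaces.

Let $W'$ be an independent copy of $W$. Given $g_1,\dots,g_e$ and $\eta\in\Rd^e$, define
\[
X_t^{H',\eta}=W'(K_t^{H'})+W(K_t^{H'})+\sum_{i=1}^e\eta_iV_t^{g_i,H'} .
\]
For $\eta=0$ this is $\sqrt2$ times an fBm.

Let $T$ be a tempered distribution in the increments of $(x_0,\dots,x_m)$. The function $F_T(y)=\Mean T(\sqrt2B^H+y)$, $y\in\Rd^{m+1}$, is the convolution of $T$ with a non-degenerate Gaussian density, so it is real analytic. Write $g_{u,\ell}=(g^H_{u,\ell}(j))_{j=0}^m$ and
\begin{equation}\label{e:D}
D_T(g)=\int g_{u,\ell}\cdot\nabla F_T(g_{u,\ell})\,\d\nu .
\end{equation}
This integral converges by \eqref{e:dom}.

\begin{lemma}\label{l:pert}
The process $X^{H',\eta}$ belongs to $\calX_{H'}$. The mean $\Mean T(X^{H',\eta})$ and its gradient in $\eta$ are jointly continuous in $(H',\eta)$, and its derivative in $\eta_i$ at $(H,0)$ equals $D_T(g_i)$.
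\end{lemma}

\begin{proof}
The substitution $(u,\ell)\mapsto(b+au,a\ell)$ preserves $\nu$. Together with \eqref{e:U} this shows that
\[
\big(X^{H',\eta}_{at+b}-X^{H',\eta}_b\big)_t
\]
is $a^{H'}$ times the same process built from $W\circ U_{b,a}$ and $W'\circ U_{b,a}$. Hence the process is $H'$-sssi, and its increments are a factor of a mixing shift.

On $\{1,\dots,m\}$ the process is the sum of a non-degenerate Gaussian vector, coming from $W'$, and an independent vector $Y^{H',\eta}$ with all moments finite. So it has a Schwartz density. Moreover
\[
\Mean T(X^{H',\eta})=\Mean F^\circ_{H'}(Y^{H',\eta}),\qquad\text{where } F^\circ_{H'}(y)=\Mean T(B^{H'}+y).
\]
The function $F^\circ_{H'}(y)$ and its derivatives in $y$ are jointly continuous and grow at most polynomially in $y$, locally uniformly in $H'$. This gives the continuity statements.

It also shows that the derivative in $\eta_i$ at $(H,0)$ is, with $g=g_i$ and $B^H_t=W(K^H_t)$,
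\[
\int g_{u,\ell}\cdot\Mean\big[\Psi^g_{u,\ell}\,\nabla F_H^\circ(B^H)\big]\,\d\nu .
\]
By \eqref{e:U}, $\langle K^H_t,U_{u,\ell}\xi_g\rangle=g^H_{u,\ell}(t)$. The Cameron--Martin formula then turns the expectation into $\Mean\nabla F^\circ_H(B^H+g_{u,\ell})=\nabla F_T(g_{u,\ell})$.
\end{proof}

\subsection{Proof of Theorem \ref{t:class}}

For $X\in\calX_H$ we have $\theta\cdot X_S\stackrel d=k_S^H\,\theta\cdot X_{S^*}$, and so
\begin{equation}\label{e:cob}
\Mean\big(L_S\mu-L_{S^*}\mu\big)(X)=H\langle\mu,1\rangle\log k_S .
\end{equation}
Thus (iii) implies (ii) with the stated $\kappa$. Clearly (ii) implies (i). By Lemma \ref{l:pert}, (i) implies that $D_\phi$ vanishes identically. It remains to prove the following.

\begin{lemma}\label{l:key}
Let $\phi$ be a ratio function. If, for some $H\in(0,1)$, $D_\phi(g)=0$ for all $g\in C_c^\infty(\Rd)$, then $\phi$ has the form \eqref{e:form}.
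\end{lemma}

\begin{proof}
Consider representations
\begin{equation}\label{e:red}
\phi=\phi_*+\sum_{S\text{ primitive}}L_S\mu_S,\qquad\phi_*\text{ a distribution of the form \eqref{e:form}}.
\end{equation}
One exists by Lemma \ref{l:log}(a). By \eqref{e:cob} and Lemma \ref{l:pert} we have $D_{\phi_*}=0$. Write $F_S$ for $F_T$ with $T=L_S\mu_S$, and put $E_S(y)=y\cdot\nabla F_S(y)$. This function depends only on $y_S$ and is unchanged by adding a constant to $y$. The hypothesis becomes
\begin{equation}\label{e:null}
\sum_{S\text{ primitive}}\int E_S(g_{u,\ell})\,\d\nu=0\qquad\text{for all }g\in C_c^\infty(\Rd).
\end{equation}

Let $S_0$ be a set of the largest cardinality $s$ among those with $\mu_S\ne0$, and suppose that $s\ge3$. We isolate its term by a pulse made of narrow bumps at the points of $S_0$. Let $\chi\ge0$ be smooth and supported in $[-1,1]$, with $\chi(0)>0$. For $0<\delta<1/4$ put
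\[
g=\sum_{i\in S_0}t_i\chi_i,\qquad\chi_i(x)=\chi\Big(\frac{x-i}\delta\Big).
\]
Let $\alpha=(\alpha_i)_{i\in S_0}$ be a multi-index with all $\alpha_i\ge1$. Apply $\partial_t^\alpha$ at $t=0$ to \eqref{e:null}. By \eqref{e:dom} we may differentiate under the integral.

Up to a constant, which is irrelevant, the $j$th coordinate of $g_{u,\ell}$ is $\ell^Hg((j-u)/\ell)$. Hence the derivative of $E_S(g_{u,\ell})$ vanishes unless the support of every $\chi_i$ contains a point of $(S-u)/\ell$. These $s$ supports are disjoint and $|S|\le s$. So in that case $|S|=s$, and the points of $(S-u)/\ell$ lie within $\delta$ of the points of $S_0$, in the same order.

After both sets are mapped increasingly and affinely so as to have endpoints $0$ and $1$, their corresponding points differ by $O(\delta)$. There are only finitely many subsets of $\{0,\dots,m\}$. For small $\delta$, therefore, $S$ is an increasing affine image of $S_0$. Both sets are primitive, so $S=S_0$.

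Since $\partial^\alpha E_{S_0}(0)=|\alpha|\,\partial^\alpha F_{S_0}(0)$, we obtain
\[
|\alpha|\,\partial^\alpha F_{S_0}(0)\int\ell^{H|\alpha|}\prod_{i\in S_0}\chi_i\Big(\frac{i-u}\ell\Big)^{\alpha_i}\d\nu=0 .
\]
The integrand is non-negative, compactly supported, and positive near $(u,\ell)=(0,1)$. Thus $\partial^\alpha F_{S_0}(0)=0$ for all such $\alpha$. By analyticity, $(\prod_{i\in S_0}\partial_i)F_{S_0}$ vanishes identically. Convolution with a Gaussian density is injective on tempered distributions, so $(\prod_{i\in S_0}\partial_i)L_{S_0}\mu_{S_0}=0$.

By Lemma \ref{l:log}(b), $L_{S_0}\mu_{S_0}$ is a sum of terms $L_S\mu$ with $|S|=s-1$. We replace each of them by $L_{S^*}\mu$ and add the difference to $\phi_*$. The result is a representation \eqref{e:red} with one set fewer of cardinality $s$, and none of larger cardinality.

After finitely many steps, only the primitive set $\{0,1\}$ can remain. Then $\phi=\phi_*+w\log|x_1-x_0|$ after adjusting the constant. Both $\phi$ and $\phi_*$ are scale invariant, so $w=0$.
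\end{proof}

\subsection{Proof of Theorem \ref{t:dich}}

The two alternatives exclude each other by Theorem \ref{t:class}(ii). Assume that (A) fails and fix $H$. We may suppose that all the $\phi_i$ have the same width.

Let $\mathcal E\subset\Rd^d$ be the linear span of the vectors $D_\Phi(g)=(D_{\phi_i}(g))_i$, $g\in C_c^\infty(\Rd)$. Choose $g_1,\dots,g_e$ such that the $D_\Phi(g_i)$ form a basis of $\mathcal E$, and put
\[
M(H',\eta)=\Mean\Phi(X^{H',\eta})-\Mean\Phi(B^H).
\]
If $a\perp\mathcal E$, then $a\cdot\Phi$ is universal by Lemma \ref{l:key}. Its slope is zero because (A) fails, so $a\cdot M=0$. Hence $M$ takes its values in $\mathcal E$.

We have $M(H,0)=0$. By Lemma \ref{l:pert}, $M$ and $\partial_\eta M$ are continuous, and $\partial_\eta M(H,0)$ is an isomorphism from $\Rd^e$ onto $\mathcal E$. The implicit function theorem gives, for every $H'$ close to $H$, an $\eta$ with $M(H',\eta)=0$. (If $e=0$, then $M$ vanishes identically.) \qed

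\subsection{Proof of Proposition \ref{p:far}}

We change time by an sssi random measure, a device due to Vervaat \cite{Ver}. Let $\alpha=H'/H>1$, let $\eta>0$, and let $M$ be a positive integer. Take a Poisson process of points $(u,s)\in\Rd\times(0,\infty)$ with intensity $\eta M^{-1}s^{-2}\d u\,\d s$. To each point attach a \emph{comb}, consisting of masses $s^\alpha$ at $u+s,u+2s,\dots,u+Ms$. Let $\tau_t$ be the total mass of $(0,t]$, and minus the mass of $(t,0]$ for $t<0$.

The combs with $s\le1$ have mean mass $\eta/(\alpha-1)$ per unit length. Those with $s>1$ have on average $\eta$ teeth per unit length. So $\tau$ is finite. It is strictly increasing and $\alpha$-sssi, and it has mixing increments, being a factor of a Poisson process. With $B^H$ independent of $\tau$, the process $X_t=B^H_{\tau_t}$ is $H'$-sssi.

Given $\tau$, a block of increments of $X$ and its shift by $N$ are jointly Gaussian. Their conditional cross-covariances tend to zero in probability, because $\tau_N\to\infty$ while the $\tau$-lengths of the blocks are tight. Together with the mixing of $\tau$, this makes their joint characteristic function factorize in the limit. So $X$ has mixing increments.

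Call a comb with $s\le1$ \emph{full} if $[0,m]\subset[u,u+Ms]$. Its contribution to $\tau_j$, $1\le j\le m$, differs from $js^{\alpha-1}$ by at most $s^\alpha$. Let $A$ be the sum of $s^{\alpha-1}$ over the full combs, and let $s_*$ be their largest $s$. Let $Z$ be the mass that the other combs with $s\le1$ put on $(0,m]$. With probability at least $1-m\eta$, no comb with $s>1$ meets $(0,m]$, and then
\[
|\tau_j-jA|\le As_*+Z,\qquad 1\le j\le m .
\]
If a comb that is not full has its $i$th tooth in $(0,m]$, then $is<m$ or $(M-i)s<m$. Hence
\[
\Mean Z\le m\eta\int_0^1s^{\alpha-2}\min\Big(1,\frac{3m}{Ms}\Big)\d s\to0\qquad(M\to\infty).
\]
The values $s$ of the full combs form a Poisson process on $(0,1]$ whose intensity increases to $\eta\,\d s/s$ as $M\to\infty$. So $A$ converges in law to a positive variable, and $\Prob(s_*\le x)\ge x^\eta$ for $0<x<1$.

Letting $M\to\infty$ and then $\eta\to0$, we get $\tau_j/\tau_1\to j$ in probability. Given $\tau$, the vector $\tau_1^{-H}(X_j)_{j\le m}$ has the law of $(B^H_{\tau_j/\tau_1})_{j\le m}$. Its law therefore tends to that of $(B^H_j)_{j\le m}$ in total variation. Since ratio functions are scale invariant, the claim follows. \qed

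\subsection{Proof of Theorem \ref{t:eff}}

Regression on several scales with weights taken from a pilot estimate, as in \cite{KW}, does not preserve unbiasedness. We put all the adaptation to $H$ inside terms whose mean is exactly zero, and show that two scale factors, $2$ and $3$, provide enough such terms.

\medskip\emph{Step 1: the statistic.} Fix integers $L>J\ge1$. For $x=(x_0,\dots,x_{L+1})$ put
\[
\widehat R_j(x)=\frac1L\sum_{i=1}^{L-j}d_id_{i+j},\qquad
\hat\rho(x)=\big(\widehat R_j(x)/\widehat R_0(x)\big)_{j=1}^J\in[-1,1]^J .
\]
For a window of width $m=3(L+1)$ write $x^{(k)}=(x_0,x_k,\dots,x_{k(L+1)})$, $k=1,2,3$. Given smooth functions $G_2,G_3$ on $\Rd^J$, define
\begin{equation}\label{e:phi}
\phi(x)=\log_4\frac{\widehat R_0(x^{(2)})}{\widehat R_0(x^{(1)})}
+\sum_{k=2,3}\Big[G_k\big(\hat\rho(x^{(k)})\big)-G_k\big(\hat\rho(x^{(1)})\big)\Big],
\end{equation}
and $\phi=0$ if one of the $\widehat R_0(x^{(k)})$ vanishes.

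For $X$ as in (i), $\log\widehat R_0$ is integrable, because $d_1^2/L\le\widehat R_0\le\max_id_i^2$. Since $X^{(k)}\stackrel d=k^HX^{(1)}$, the first term in \eqref{e:phi} has mean $H$ and the brackets have mean zero. With the ergodic theorem this proves (i), for every choice of $J$, $L$, $G_2$ and $G_3$.

\medskip\emph{Step 2: a density lemma.} Fix $H$ and write $f=f_H$, $a=a_H$. We work in the space of even functions in $L^2(-\pi,\pi)$, extended periodically. Put $T_kP(\lambda)=k^{-2H}P(k\lambda)$. Let $\mathcal P$ be the linear span of the functions $P_0(\lambda)(\cos j\lambda-\rho_j)$, $j\ge1$. It consists of the even trigonometric polynomials $P$ divisible by $P_0$ with $\int Pf=0$.

\begin{lemma}\label{l:dense}
The closed linear span of the functions $f\,(T_kP-P)$, with $P\in\mathcal P$ and $k\in\{2,3\}$, is the orthogonal complement of $\{1,a\}$.
\end{lemma}

\begin{proof}
The adjoint of $T_k$ is
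\[
A_kg(\lambda)=k^{-1-2H}\sum_{j=0}^{k-1}g\Big(\frac{\lambda+2\pi j}k\Big).
\]
The definition of $f$ gives $A_kf=f$. Differentiating this identity in $H$, we find
\begin{equation}\label{e:alias}
A_k(af)-af=2(\log k)f .
\end{equation}
Hence the functions in the lemma are orthogonal to $1$ and to $a$.

Conversely, let an even $b\in L^2$ be orthogonal to all of them. Then $\int P\,(A_k(bf)-bf)=0$ for $P\in\mathcal P$. Comparing Fourier coefficients after multiplication by $P_0$, we get constants $u_k$ with
\begin{equation}\label{e:eig}
A_k(bf)-bf=u_kf,\qquad k=2,3 .
\end{equation}
By \eqref{e:alias} we may subtract a multiple of $a$ from $b$ and assume that $u_2=0$. We must show that $b$ is constant.

Dividing \eqref{e:eig} by $f$ expresses $b(\lambda)+u_k$ as a convex combination of the values $b((\lambda+2\pi j)/k)$. On $[-\pi,\pi]$ we have $f\asymp|\lambda|^{-1-2H}$, so the weights with $j\ne0$ are $O(|\lambda|^{1+2H})$. Thus
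\[
|b(\lambda/k)-b(\lambda)-u_k|\le C|\lambda|^{1+2H}\sum_{j=0}^{k-1}\Big|b\Big(\frac{\lambda+2\pi j}k\Big)\Big|,\qquad|\lambda|\le\pi .
\]
Put $\tilde b(t)=b(\pi\e^{-t})$ for $t\ge0$. Integrating the last bound against $\d\lambda/\lambda$ gives
\[
\int_0^\infty|\tilde b(t+\log k)-\tilde b(t)-u_k|\,\d t<\infty,\qquad k=2,3 .
\]
For $k=2$ this shows that $\tilde b(\cdot+N\log2)$ converges in $L^1_{\rm loc}$, as $N\to\infty$, to a function $b_\infty$ of period $\log2$. For $k=3$ it shows that $b_\infty(\cdot+\log3)-b_\infty=u_3$. Integration over a period gives $u_3=0$. As $\log3/\log2$ is irrational, $b_\infty$ is constant. We subtract this constant from $b$, after which $\int_t^{t+1}|\tilde b|\to0$ as $t\to\infty$.

Iterating \eqref{e:eig} gives $bf=A_{2^N}(bf)$. So for $0<\delta<\pi$,
\[
\int_\delta^\pi|bf|\,\d\lambda\le C\int_\delta^{2^N\pi}\zeta^{-1-2H}|b(2^{-N}\zeta)|\,\d\zeta
=C'\int_{\log(\delta/\pi)}^{N\log2}\e^{-2Hs}\,|\tilde b(N\log2-s)|\,\d s .
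\]
The right side tends to zero as $N\to\infty$. Hence $b=0$.
\end{proof}

\emph{Step 3: choice of $G_2$ and $G_3$.} For an array $\beta=(\beta_{kj})$, $k=2,3$, $1\le j\le J$, put
\begin{equation}\label{e:q}
q_{H,\beta}=\frac{f}{R_0}\bigg[\frac{(T_2-1)P_0}{\log4}+\sum_{k=2,3}(T_k-1)\Big(P_0\sum_{j=1}^J\beta_{kj}(\cos j\lambda-\rho_j)\Big)\bigg].
\end{equation}
By $A_kf=f$ and \eqref{e:alias}, we have $\int q_{H,\beta}=0$ and $\int q_{H,\beta}\,a=1$. The function of least norm with these two properties is $(a-\bar a)/\|a-\bar a\|^2$, and $4\pi$ times its squared norm is $I(H)^{-1}$. By Lemma \ref{l:dense}, for each $H$ there are therefore $J$ and $\beta$ with
\begin{equation}\label{e:near}
I(H)^{-1}\le4\pi\|q_{H,\beta}\|^2<I(H)^{-1}+\eps/2 .
\end{equation}
The left inequality holds for all $\beta$. The right one persists in a neighborhood of $H$, and $\|q_{H,\beta}\|^2$ is convex in $\beta$. A finite partition of unity thus gives a single $J$ and a smooth function $\beta(H)$, compactly supported in $(0,1)$, such that \eqref{e:near} holds with $\beta=\beta(H)$ for all $H\in\calH$.

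We now choose $G_k$ so that its gradient at $(\rho_1(H),\dots,\rho_J(H))$ is $(\beta_{kj}(H))_j$. This is possible because $\rho_1'>0$. Explicitly, with $h=\rho_1^{-1}(z_1)$, put
\[
G_k(z)=\gamma_k(z_1)+\sum_{j=2}^J\beta_{kj}(h)\big(z_j-\rho_j(h)\big),\qquad
\gamma_k'(z_1)=\sum_{j=1}^J\beta_{kj}(h)\frac{\rho_j'(h)}{\rho_1'(h)} .
\]
Both sums are taken to be zero when $z_1$ is outside the range of $\rho_1$. These functions are smooth and do not depend on $L$.

\medskip\emph{Step 4: the variance.} Let $X=B^H$ with $H\in\calH$. Constants below do not depend on $H$, $L$ or $n$. Write $\phi=\Gamma(\hat v)$, where $\hat v_{jk}=\widehat R_j(X^{(k)})$ for $0\le j\le J$ and $k=1,2,3$. Put $v_{jk}=k^{2H}R_j$ and decompose
\[
\phi=\nabla\Gamma(v)\cdot\hat v+Z .
\]
The quadratic form $\hat v_{jk}$ has the symbol $(1-j/L)P_0(k\lambda)\cos(kj\lambda)$. By the choice of $G_k$, the symbol of $\nabla\Gamma(v)\cdot\hat v$, multiplied by $f$, equals $q_{H,\beta(H)}+O(1/L)$ uniformly in $\lambda$.

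To bound $Z$, regard it as a function of $d=(d_1,\dots,d_{m-1})$. On the convex cone $\{|z_{jk}|\le z_{0k}\}$ the second derivatives of $\Gamma(z)$ are $O(\sum_kz_{0k}^{-2})$. Also $|\nabla_d\hat v|\le C|d|/L$. Therefore
\begin{equation}\label{e:grad}
|\nabla Z|\le C\,|\hat v-v|\,\Big(1+\sum_k\hat v_{0k}^{-2}\Big)\frac{|d|}L .
\end{equation}
In $L^8$ the norm of $|d|$ is $O(L^{1/2})$. The norm of $|\hat v-v|$ is $O(L^{-1/2})$, because the spectral density is bounded and all moments of a Gaussian quadratic form are comparable.

The covariance matrix of $(d_1,\dots,d_L)$ has trace $R_0L$ and bounded norm. So at least $cL$ of its eigenvalues exceed $R_0/2$, and $\widehat R_0$ dominates $R_0\chi^2_{\lceil cL\rceil}/(2L)$. Hence $\Mean\hat v_{0k}^{-16}\le C$ for all large $L$.

By \eqref{e:grad} and H\"older's inequality, $\Mean|\nabla Z|^2\le CL^{-2}$. The function $Z$ is square integrable and smooth outside finitely many subspaces of codimension $L$, so \eqref{e:poin} applies. Its right side is at most $C/L$. Combining this with \eqref{e:quad}, we get
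\[
\limsup_{n\to\infty}\ \sup_{H\in\calH}\Big|\sqrt{n\Var\bar\phi_n}-\sqrt{4\pi}\,\|q_{H,\beta(H)}\|\Big|\le CL^{-1/2}.
\]
For large $L$, this and \eqref{e:near} give the variance bound in (ii). Asymptotic normality follows from subsection \ref{sss:gauss}, since $\phi$ is a square integrable function of finitely many $d_j$.

\medskip\emph{Step 5: the efficient sequence.} For $l\ge3$ let $\phi^{(l)}$ be the function constructed for $\calH=[1/l,1-1/l]$ and $\eps=1/l$. Choose an increasing sequence $n_l$, with $n_l$ at least the width of $\phi^{(l)}$, such that for $n\ge n_l$
\[
\sup_{1/l\le H\le1-1/l}\big|n\Var\bar\phi^{(l)}_n-I(H)^{-1}\big|\le2/l .
\]
Put $\widehat H_n=\bar\phi_n^{(l)}$ for $n_l\le n<n_{l+1}$, and use the statistic \eqref{e:two} for $4\le n<n_3$. These estimators have the stated properties. \qed

\end{document}
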